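\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Chat}{\widehat{\mathbb C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\partial}
\newcommand{\weakto}{\stackrel{*}{\rightharpoonup}}

\begin{document}
\begin{frontmatter}
\title{Optimal degree, pole rigidity, and limit profiles in rational approximation of the exponential on general sets}
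\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The optimal root rate and the limiting pole distribution for rational approximation of the exponential are known on infinite sectors. We determine both on every compact set $E$ of the Riemann sphere whose complement is connected and regular, and whose finite part lies in a translate of a sector $|\arg z|\le\beta/2<\pi/2$. For each real $\ell$, a harmonic map into a tripod produces a measure $\nu_\ell$ carried by analytic arcs. Approximating $e^{-tz}$ on $E$ with error $e^{-\ell t+o(t)}$ requires $|\nu_\ell|t+o(t)$ poles. This number suffices, and the poles of every sequence attaining it have limiting distribution $\nu_\ell$. In particular, the $n$th root of the best degree-$n$ error for $e^{-nz}$ converges on all these sets. For convex $E$, root-optimal sequences share one pole law exactly when the left edge of $E$ is shorter than $2\pi$. The upper bound rests on a description of all joint limits of the normalized logarithmic moduli of denominator, numerator, and remainder: the degree bound and the triangle inequality are the only constraints. This also characterizes the best rate for every prescribed pole distribution with compact support in $\C\setminus E$.
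\end{abstract}
\end{frontmatter}

\section{Introduction}

How many poles are needed to approximate $e^{-tz}$ on a set $E$ with error $e^{-\ell t}$, and where must they lie? On the half-line the first question is the `$1/9$' problem. In matrix computations $E$ encloses a spectrum or a numerical range, and it may be a disk, a rectangle, a parabolic region, or a union of several pieces. We answer both questions, as $t\to\infty$, for a class of sets that includes these. We also determine which limiting behaviors are possible for approximants that are not optimal.

Let $\Sigma_\beta=\{re^{i\theta}:r\ge0,\ |\theta|\le\beta/2\}\cup\{\infty\}$. A nonempty compact set $E\subset\Chat$ is \emph{admissible} if it lies in a translate of some $\Sigma_\beta$ with $\beta<\pi$, and $D=\Chat\setminus E$ is a domain regular for the Dirichlet problem. The first condition holds for all bounded sets. The second holds for every finite union of nondegenerate continua with connected complement.

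Put $f_t(z)=e^{-tz}$ and $f_t(\infty)=0$. The order $\ord r$ of a rational function is its number of poles on $\Chat$, counted with multiplicity after cancellation. Write
\[
 \mathfrak e_n(f;E)=\inf_{\ord r\le n}\|f-r\|_E,\qquad \|f\|_E=\sup_E|f|.
\]
Let rational functions $r_t$ be given for a sequence of parameters $t\to\infty$, or for all large $t$. We say that they have \emph{accuracy $\ell$} if
\begin{equation}\label{eq:accuracy}
 \limsup_{t\to\infty}\frac1t\log\|f_t-r_t\|_E\le-\ell .
\end{equation}
Their normalized pole measures are $\mu_t=t^{-1}\sum_{\zeta}\delta_\zeta$, summed over the poles of $r_t$ with multiplicity. Weak convergence refers to measures on $\Chat$, and $|\mu|$ is the mass of a positive measure $\mu$.

\subsection{The sector law and the general question}

Gonchar and Rakhmanov (GR) found $\rho_\beta=\lim_n\mathfrak e_n(f_n;\Sigma_\beta)^{1/n}$ \cite{GR}. Xue and Zhang \cite{XZ} proved that all sequences attaining this rate have the same limiting pole measure $\nu_\beta$. Both arguments start from an explicit contour with the \emph{S-property}, meaning that the weighted equilibrium potential has equal normal derivatives on its two sides. Such a contour cannot be written down for a general set. Our first theorem needs none as input.

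\begin{theorem}[Optimal degree and pole rigidity]\label{thm:main}
Let $E$ be admissible and $\ell\in\R$. There is a finite positive measure $\nu_\ell$ with bounded support, carried by analytic arcs in $D$, whose mass $\tau(\ell)=|\nu_\ell|$ has the following properties.
\begin{enumerate}
\item[(i)] There are $r_t$, defined for all large $t$, with accuracy $\ell$ and $\ord r_t\le\tau(\ell)t$.
\item[(ii)] Every sequence of accuracy $\ell$ satisfies $\liminf t^{-1}\ord r_t\ge\tau(\ell)$.
\item[(iii)] If a sequence has accuracy $\ell$ and $t^{-1}\ord r_t\to\tau(\ell)$, then $\mu_t\weakto\nu_\ell$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:tripod} obtains $\nu_\ell$ by minimizing the Dirichlet integral of maps into a \emph{tripod}, the union of three half-lines with a common endpoint. The three legs correspond to the regions where $r_t/f_t$ is exponentially close to $\infty$, $0$, and $1$. The poles fill the interface between the last two regions.

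A sequence with $\ord r_n\le n$ is \emph{root-optimal} if $\|f_n-r_n\|_E\le e^{o(n)}\mathfrak e_n(f_n;E)$. Put $x_E=\min_{E\cap\C}\Rea z$, and call $E\cap\{\Rea z=x_E\}$ the \emph{left edge} of $E$.

\begin{corollary}[The `$1/9$' problem on admissible sets]\label{cor:root}
For every admissible $E$, the number $\ell_E=\max\{\ell:\tau(\ell)\le1\}$ exists, and
\[
 \lim_{n\to\infty}\mathfrak e_n(e^{-nz};E)^{1/n}=e^{-\ell_E}.
\]
The pole measures of all root-optimal sequences converge to a common limit if and only if $\tau(\ell_E)=1$, and the limit is then $\nu_{\ell_E}$. If $E\cap\C$ is convex, this happens if and only if the left edge has length less than $2\pi$.
\end{corollary}

The left edge of a sector is a point. Thus the rigidity statement of \cite{XZ} is a special case, with $e^{-\ell_E}=\rho_\beta$ and $\nu_{\ell_E}=\nu_\beta$.

Our second theorem involves neither a set $E$ nor optimality. Call a triple $(u_1,u_2,u_3)$ of subharmonic functions \emph{balanced} if
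\begin{equation}\label{eq:balanced}
 u_i\le\max(u_j,u_k)\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.
\end{equation}
Equivalently, the largest value is attained at least twice at each point. Put $L(z)=\frac12\log(1+|z|^2)$. A \emph{profile of degree $\tau$} is a triple $(q,p,w)$ of subharmonic functions on $\C$, none identically $-\infty$, such that
\begin{equation}\label{eq:profile}
 q,\,p\le\tau L+O(1),\qquad (q-\Rea z,\ p,\ w)\ \text{is balanced}.
\end{equation}
Polynomials $Q_t,P_t$ \emph{realize} a triple $(q,p,w)$ if, in $L^1_\loc(\C)$,
\begin{equation}\label{eq:realize}
 \frac1t\log|Q_t|\to q,\qquad \frac1t\log|P_t|\to p,\qquad
 \frac1t\log|Q_tf_t-P_t|\to w .
\end{equation}
The Riesz measures of $q,p,w$ then give the limiting distributions of denominator zeros, numerator zeros, and linearized interpolation points. The difference $w-q$ is the error exponent of $P_t/Q_t$.

\begin{theorem}[Realization of profiles]\label{thm:profiles}
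Let $\tau>0$. A triple of subharmonic functions is realized along some sequence $t\to\infty$ by polynomials of degree at most $\tau t$ if and only if it is a profile of degree $\tau$. In that case it is so realized as $t\to\infty$ through all real values.
\end{theorem}

Necessity is the triangle inequality. Sufficiency means that the cancellation usually arranged through non-Hermitian orthogonality is available whenever three subharmonic functions permit it.

\subsection{Earlier work and what is added}

The general theorem of GR \cite{GR} assumes that a suitable S-contour disjoint from $E$ exists. Existence has been studied through max--min energy problems. Rakhmanov \cite[Theorem~6.1]{Rakhmanov} treats Green potentials under hypotheses on the field and the family of curves, and Kuijlaars and Silva \cite{KS} treat logarithmic potentials in polynomial fields. In Theorem~\ref{thm:main} the arcs come from a minimization, they are allowed to reach $E$, and the approximation theorem is proved directly. Sharper error asymptotics are known on the half-line \cite{Aptekarev} and on real intervals \cite{MM}.

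Stahl and Schmelzer \cite{SS} announced pole rigidity on the half-line. Baratchart, Stahl, and Yattselev \cite{BSY} proved it on Jordan regions for fixed targets with a polar singular set. The closest result is that of Xue and Zhang \cite{XZ}, whose proof uses reflection and a phase-corrected Hermite integral. From their paper we take the rigidity question, the stripping of poles from a truncated Cauchy transform, and an oscillation count. Our lower bound is a maximum principle.

Balanced families come from the potential-theoretic value distribution theory of Eremenko and Sodin \cite{ES}. They showed that $\max_iu_i+\min_iu_i$ is subharmonic, and used this to obtain necessary conditions. Lemma~\ref{lem:triple} is a form of their result, and its blow-up proof is in the spirit of \cite{TV}. We use it in the converse direction. Approximation of a single subharmonic function by logarithmic moduli is classical \cite{Yulmukhametov}, and the $L^2$ method is H\"ormander's \cite{HormanderL2}. The new point in Theorem~\ref{thm:profiles} is that three functions are approximated while an exact linear relation is kept.

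Harmonic maps into trees were developed in \cite{GS}, and Wolf \cite{Wolf} used maps into graphs to construct Jenkins--Strebel differentials. The differential inequalities that we use for tripod maps are those of Conti, Terracini, and Verzini \cite{CTV}. We include short proofs of the planar facts needed.

\subsection{Consequences and organization}

Theorem~\ref{thm:prescribed} characterizes the best accuracy available with a prescribed pole law $\mu$ compactly supported in $\C\setminus E$. When the Green potential of $\mu$ is continuous, this accuracy lies between the classical contour exponents of $\mu$ and of $2\mu$. It equals the smaller one if $\mu$ consists of finitely many atoms and a bounded area density. For such laws, no placement of the individual poles gains any part of the ``factor of 2'' surveyed by Trefethen \cite{Trefethen}.

Section~\ref{sec:setup} collects potential-theoretic facts and turns profiles into uniform error bounds. Section~\ref{sec:realization} proves Theorem~\ref{thm:profiles}. Section~\ref{sec:tripod} constructs $\nu_\ell$, Section~\ref{sec:rigidity} proves Theorem~\ref{thm:main}, and Section~\ref{sec:consequences} derives the consequences. Two auxiliary lemmas are proved in the appendix.

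\section{Potentials, profiles, and uniform error}\label{sec:setup}

We first fix notation and list the standard facts used below. We then show how to pass from the convergence in \eqref{eq:realize} to an estimate on all of $E$.

Throughout, $E$ is admissible, $D'=D\cap\C$, and $x^\pm=\max(\pm x,0)$. Indices $i,j,k$ that occur together form a permutation of $1,2,3$. Laplacians are distributional. Let $g$ be the Green function of $D$, set equal to zero when either variable is in $E$, and let $G^\mu=\int g(\cdot,\zeta)\,d\mu(\zeta)$. The following facts can be found in, or read off from, \cite{Ransford} and \cite[Ch.~III]{HormanderConvexity}.

\begin{enumerate}
\item[(P1)] A sequence of subharmonic functions $v_n$ on a domain, locally bounded above, has a subsequence that tends to $-\infty$ locally uniformly or converges in $L^1_\loc$ to a subharmonic $v$. In the second case it converges in $W^{1,1}_\loc$, and $\limsup v_n\le v$ everywhere, with equality outside a polar set.
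\item[(P2)] In a domain with nonpolar complement, a polar part of the boundary may be ignored in the maximum principle for subharmonic functions that are bounded above.
\item[(P3)] If $v$ is continuous and subharmonic, every compactly supported positive measure dominated by $\Delta v$ has a continuous logarithmic potential.
\item[(P4)] If $\alpha,\alpha'$ are positive measures on $D$ and $G^\alpha\le G^{\alpha'}$, then $\int h\,d\alpha\le\int h\,d\alpha'$ for every nonnegative harmonic $h$ on $D$. Indeed, $h$ is the increasing limit of the Green potentials $\min(h,n\,g(\cdot,z_0))$, and $g$ is symmetric.
\item[(P5)] Let $V^\alpha$ be the logarithmic potential for the chordal metric. If $\alpha$ is a finite positive measure on $D$ and $\widehat\alpha$ is its balayage onto $E$, then $|\widehat\alpha|=|\alpha|$ and $G^\alpha+V^{\widehat\alpha}=V^\alpha+\text{const}$. By regularity this holds at every point of $\Chat$.
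\end{enumerate}
Regularity also makes $\zeta\mapsto g(\cdot,\zeta)$ continuous from $\Chat$ into $L^1_\loc(D')$. Hence $\mu_t\weakto\mu$ implies $G^{\mu_t}\to G^\mu$ in $L^1_\loc(D')$.

A realization may have stray poles on or near $E$. The next lemma deletes them, following the device of \cite[Section~4.2]{XZ}.

\begin{lemma}[Pole stripping]\label{lem:strip}
Let $Q_t,P_t$ realize $(q,p,w)$. Suppose that for every $\eta>0$,
\[
 w\le q-\ell+\eta\ \text{ near }E\cap\C,\qquad
 p\le q-\ell+\eta\ \text{ near }\infty\text{ if }\infty\in E .
\]
Then there are $r_t$ of accuracy $\ell$ whose poles, with multiplicity, are among those of $R_t=P_t/Q_t$.
\end{lemma}

\begin{proof}
If $E$ is bounded, put $F_t=f_t$. Otherwise choose a translated sector $\Sigma'$ of opening less than $\pi$ containing all points within distance $2$ of $E\cap\C$. Let $F_t$ be the Cauchy integral of $f_t$ over $\partial\Sigma'\cap\{\Rea\zeta\le X\}$, with $X>\ell$ large and fixed. Estimating the omitted tails gives $F_t-f_t=O(e^{-tX})$ within distance $1$ of $E\cap\C$. Moving the contour to the vertical segment between its endpoints gives $F_t=O(e^{-tX})$ near $\infty$, where $F_t$ is holomorphic.

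Fix $\eta>0$. Take a neighborhood $U_0$ of $E\cap\C$ and a neighborhood $U_\infty$ of $\infty$ on which the respective estimates and hypotheses hold, with $U_\infty=\varnothing$ for bounded $E$. Let $\chi$ be smooth on $\Chat$, equal to $1$ near $E$, and compactly supported in $U_0\cup U_\infty$. Let $I\subset(0,1)$ be a nondegenerate compact interval of regular values of $\chi$. The curves $C_s=\{\chi=s\}$, $s\in I$, foliate a compact subset of $D'$.

By (P1), both $t^{-1}\log|f_t-R_t|-(w-q)$ and $t^{-1}\log|R_t|-(p-q)$ tend to zero in $W^{1,1}_\loc$. Fubini's theorem and the one-dimensional Sobolev inequality show that their essential suprema in absolute value on $C_s$ tend to zero in $L^1(I,ds)$. For large $t$ we may therefore choose $s_t\in I$ with
\[
 |F_t-R_t|\le e^{-(\ell-2\eta)t}\quad\text{on }C_{s_t}.
\]
Apply a M\"obius map sending a point outside $\supp\chi$ to infinity. Obtain $r_t$ from $R_t$ by deleting its principal parts in $\{\chi>s_t\}$. On $E$, the function $F_t-r_t$ is the Cauchy integral of $F_t-R_t$ over $C_{s_t}$. These curves have bounded length and stay away from $E$, so $r_t$ has accuracy $\ell-2\eta$. Finally let $\eta\downarrow0$ slowly with $t$.
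\end{proof}

\section{Realization: from balanced triples to polynomials}\label{sec:realization}

We seek entire functions with $h_1+h_2+h_3=0$ and $|h_i|\approx e^{tu_i}$, where $u=(q-\Rea z,p,w)$. The three weights define a norm on a two-dimensional space, and H\"ormander's theorem does not apply to that norm as it stands. The proof has three stages.
\begin{center}
\begin{tabular}{@{}p{.27\linewidth}p{.67\linewidth}@{}}
\toprule
Stage & Outcome\\
\midrule
Remove triple points & After a small perturbation, one of the three weights is redundant near each point (Proposition~\ref{prop:split}).\\[2pt]
Solve a $\db$-equation & Scalar estimates hold locally and can be patched (Lemma~\ref{lem:dbar}).\\[2pt]
Interpolate & Prescribed values on a dense set force all three limits.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Removing triple points}

For a continuous balanced triple put $M=\max_iu_i$, and call $d_i=M-u_i$ its \emph{deficits}. They are nonnegative, at most one is positive at any point, and $\Delta d_i\le\Delta M$.

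\begin{lemma}[Eremenko--Sodin]\label{lem:triple}
For a continuous balanced triple on $\C$ there are Borel sets $Y_1,Y_2,Y_3$ covering $\C$ with $(\Delta d_i)^+(Y_i)=0$. For any balanced triple on $\C$ with no member identically $-\infty$, the function $u_1+\min(u_2,u_3)$ is subharmonic.
\end{lemma}

A proof is given in \ref{app:triple}. Call a profile \emph{split} if its triple $u$ has three properties:
\begin{itemize}
\item $u$ is continuous, and each $u_i-\eps L$ is subharmonic for some $\eps>0$;
\item the open sets $U_k=\operatorname{int}\{d_k=0\}$ cover $\C$;
\item $U_3$ contains the exterior of a disk.
\end{itemize}

\begin{proposition}[Density of split profiles]\label{prop:split}
Every profile of degree $\tau$ is an $L^1_\loc$ limit of split profiles whose degrees tend to $\tau$.
\end{proposition}

\begin{proof}
We make three successive approximations.

\emph{Continuity.} Put $u_i^\delta(z)=\max_{|\zeta|\le\delta}u_i(z+\zeta)$. This is finite and convex in $\log\delta$, hence continuous in $\delta$. Since $u_i^{\delta-s}(z)\le u_i^\delta(z')\le u_i^{\delta+s}(z)$ for $|z-z'|=s<\delta$, it is continuous in $z$, and therefore subharmonic. The operation preserves \eqref{eq:balanced} and the growth bounds in \eqref{eq:profile}, and $u_i^\delta\downarrow u_i$ as $\delta\downarrow0$. We may thus assume that $u$ is continuous.

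\emph{Behavior at infinity.} Let $b=(\tau+\eps)L-C$. The triple $(b-\Rea z,\ b,\ b+(\Rea z)^-)$ is balanced, and so is its componentwise maximum with $u$. This maximum agrees with $u$ on any given disk if $C$ is large. Near infinity it agrees with the new triple, because $u_3\le\max(u_1,u_2)$. At the cost of $\eps$ in the degree, we may therefore assume that $K=\supp d_3$ is compact.

\emph{Triple points.} By Lemma~\ref{lem:triple} and outer regularity, there are open sets $O_i$ in a fixed disk that cover $K$ and satisfy $(\Delta d_i)^+(O_i)<\eps$. Choose nonnegative $\chi_i\in C_c^\infty(O_i)$ with $\sum\chi_i>0$ on $K$. After multiplying them by a small constant, we have $\|\chi_i\|_\infty+\|\Delta\chi_i\|_1<\eps$. Define
\[
 e_i=\min(d_i,\chi_i),\qquad
 \sigma_i=(\Delta d_i)^+|_{O_i}+|\Delta\chi_i|\,dA,\qquad
 y_i(z)=\frac1{2\pi}\int\log|z-\zeta|\,d\sigma_i(\zeta),
\]
where $dA$ is area measure. Then $|\sigma_i|<2\eps$, and $y_i$ is continuous by (P3). In $O_i$ the function $y_i-e_i=\max(y_i-d_i,\,y_i-\chi_i)$ is subharmonic, and off $\supp\chi_i$ it equals $y_i$. It is therefore subharmonic on $\C$. Hence so is
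\begin{align*}
 \widetilde u_i&=u_i+y_i+(y_j-e_j)+(y_k-e_k)+\eps L\\
 &=M+\sum_{m=1}^3(y_m-e_m)+\eps L-(d_i-\chi_i)^+ .
\end{align*}
The second expression shows that $\widetilde u$ is balanced, with deficits $(d_i-\chi_i)^+$.

The third deficit vanishes off $K$. Let $z\in K$. If some $d_i(z)>0$, the other two deficits vanish near $z$. If all $d_i(z)=0$, choose $k$ with $\chi_k(z)>0$; then $(d_k-\chi_k)^+$ vanishes near $z$. Thus $\widetilde u$ is split. The degree has increased by $O(\eps)$, and $\widetilde u\to u$ in $L^1_\loc$ as $\eps\downarrow0$.
\end{proof}

\subsection{A weighted \texorpdfstring{$\db$}{dbar}-estimate with a linear constraint}

Let $\mathcal V=\{h\in\C^3:h_1+h_2+h_3=0\}$ and $\varrho(z)=(1+|z|^2)^{-2}$, so that $\Delta L=2\varrho$. At the point $z$, give $\mathcal V$ the norm
\[
 |h|_z^2=\sum_{i=1}^3|h_i|^2e^{-2tu_i(z)}.
\]
Integrals in the rest of this section are over $\C$ with respect to area.

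\begin{lemma}[Solvability for split profiles]\label{lem:dbar}
For a split profile there is $t_0$ with the following property. If $t\ge t_0$ and $\gamma\in C_c^\infty(\C;\mathcal V)$, there is a smooth $y:\C\to\mathcal V$ with $\db y=\gamma$ and $\int|y|_z^2\le\int|\gamma|_z^2/\varrho$.
\end{lemma}

\begin{proof}
For smooth real $\psi$ and a scalar test function $\xi$, integration by parts gives
\[
 \int|\db\xi|^2e^\psi=\int|\partial\xi+\xi\,\partial\psi|^2e^\psi+\frac14\int|\xi|^2e^\psi\Delta\psi .
\]
Apply this to mollifications of $\psi=2tu_i$ and use $\Delta u_i\ge2\eps\varrho$. In the limit,
\begin{equation}\label{eq:carleman}
 t\eps\int|\xi|^2e^{2tu_i}\varrho\le\int|\db\xi|^2e^{2tu_i}.
\end{equation}

On $U_k$ we have $u_k=\max(u_i,u_j)$. Since $h_k=-h_i-h_j$, the quantity $|h|_z^2$ lies there between one and three times $|h_i|^2e^{-2tu_i}+|h_j|^2e^{-2tu_j}$. Let $|\cdot|_*$ be the dual norm on $\mathcal V^*$. In the coordinates dual to $(h_i,h_j)$, the quantity $|\xi|_*^2$ lies between one third and one times $|\xi_i|^2e^{2tu_i}+|\xi_j|^2e^{2tu_j}$. Thus \eqref{eq:carleman} gives
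\[
 t\eps\int|\xi|_*^2\varrho\le3\int|\db\xi|_*^2\qquad\text{for }\xi\in C_c^\infty(U_k;\mathcal V^*).
\]
Choose smooth real $\vartheta_k$ supported in $U_k$, with $\sum\vartheta_k^2=1$ and $\vartheta_3=1$ near infinity. Then $\sum|\db\vartheta_k|^2\le C\varrho$, with $C$ independent of $t$. For any $\xi\in C_c^\infty(\C;\mathcal V^*)$, summing the estimates for $\vartheta_k\xi$ yields
\[
 (t\eps-6C)\int|\xi|_*^2\varrho\le6\int|\db\xi|_*^2 .
\]
For $t\eps\ge6C+6$ it follows that
\[
 \Big|\int\langle\xi,\gamma\rangle\Big|^2\le\int\frac{|\gamma|_z^2}{\varrho}\ \int|\db\xi|_*^2 .
\]
The Hahn--Banach and Riesz theorems give $y$ with the stated bound and $\int\langle\db\xi,y\rangle=-\int\langle\xi,\gamma\rangle$ for all $\xi$. Hence $\db y=\gamma$, and $y$ is smooth by ellipticity.
\end{proof}

\subsection{Interpolation and passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:profiles}]
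\emph{Necessity.} Convergent sequences of subharmonic functions are locally bounded above, so the Bernstein--Walsh inequality gives the growth bounds. Each of $|Q_tf_t|$, $|P_t|$, and $|Q_tf_t-P_t|$ is at most twice the larger of the other two. This gives \eqref{eq:balanced} almost everywhere, hence everywhere, since both sides are subharmonic.

\emph{Split profiles.} Consider a split profile of degree $\tau'$, and a dense sequence of distinct points $z_1,z_2,\ldots$ in $\C$. For each $n$ there is $v_n\in\mathcal V$ with
\[
 e^{tu_i(z_n)}\le|v_{n,i}|\le2e^{tu_i(z_n)}\qquad(i=1,2,3).
\]
Indeed, if $u_i\le u_j=u_k$ at $z_n$, take $v_{n,i}=e^{tu_i(z_n)}$ and $v_{n,j}=e^{tu_j(z_n)}$.

Fix $m$. For $n\le m$ choose cutoffs $0\le\eta_n\le1$, equal to $1$ near $z_n$, with disjoint supports on which every $u_i$ oscillates by less than $1/m$. Put $\Pi=\prod_{n\le m}(z-z_n)$. Solve $\db y=\Pi^{-1}\sum_nv_n\db\eta_n$ by Lemma~\ref{lem:dbar}, and set
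\[
 h=\sum_{n\le m}\eta_nv_n-\Pi y .
\]
Then $h$ is entire with values in $\mathcal V$, and
\begin{equation}\label{eq:section}
 h(z_n)=v_n\quad(n\le m),\qquad
 \int|h|_z^2(1+|z|^2)^{-m}\le C_me^{2t/m},
\end{equation}
with $C_m$ independent of $t$. Define $Q_t=h_1e^{tz}$ and $P_t=-h_2$, so that $Q_tf_t-P_t=-h_3$. By \eqref{eq:profile} and \eqref{eq:section}, both $Q_t$ and $P_t$ are square integrable against $(1+|z|^2)^{-\tau't-m}$. They are therefore polynomials of degree at most $\tau't+m$.

Let $m=m(t)\to\infty$ so slowly that $m+\log C_m=o(t)$. The submean inequality and continuity of $u_i$ give $t^{-1}\log|h_i|\le u_i+o(1)$ locally uniformly. The prescribed values exclude convergence to $-\infty$. By (P1), every $L^1_\loc$ cluster point $v$ satisfies $v\le u_i$ and $v(z_n)\ge u_i(z_n)$ for all $n$. Since $v$ is upper semicontinuous and $u_i$ is continuous, $v=u_i$. This proves \eqref{eq:realize}.

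\emph{General profiles.} Proposition~\ref{prop:split} and a diagonal choice give a realization $Q_s,P_s$, for all large $s$, of degree at most $(\tau+\epsilon(s))s$, where $\epsilon(s)\downarrow0$. Given $t$, put $s=\tau t/(\tau+\epsilon(t/2))$. The polynomials $Q_s(tz/s)$ and $P_s(tz/s)$ have degree at most $\tau t$ for large $t$. They realize the same profile, because $f_s(tz/s)=f_t(z)$ and $s/t\to1$.
\end{proof}

\section{The extremal charge as the interface of a harmonic map}\label{sec:tripod}

Theorem~\ref{thm:profiles} reduces the construction of optimal approximants to that of an optimal profile. We construct its deficits first, read off the charge from them, and then assemble the profile.

\subsection{Tripod maps}

A \emph{tripod map} on a plane domain is a triple $d=(d_1,d_2,d_3)$ of nonnegative $H^1_\loc$ functions with $d_id_j=0$ for $i\ne j$. Its $i$th \emph{phase} is the set $\{d_i>0\}$. We call $d$ \emph{harmonic} if it is continuous and
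\begin{equation}\label{eq:harmonic}
 d_j+d_k-d_i\ \text{ is subharmonic for each }i,\qquad
 \Psi=4\sum_i(\partial d_i)^2\ \text{ is holomorphic}.
\end{equation}
Adding two of the first three conditions shows that each $d_i$ is subharmonic. A \emph{natural square} is a domain that a branch of $\int\sqrt\Psi\,dz$ maps conformally onto a square with sides parallel to the axes. Every point where $\Psi\ne0$ lies in one.

\begin{lemma}[Local structure and compactness]\label{lem:tripod}
\leavevmode
\begin{enumerate}
\item[(a)] In a natural square of a harmonic tripod map, some $d_k$ vanishes identically. For any such $k$, the function $d_i-d_j$ is harmonic there, with gradient of length $|\Psi|^{1/2}$. If $\Psi\equiv0$, then $d$ is constant.
\item[(b)] A locally bounded sequence of harmonic tripod maps has a subsequence converging locally uniformly to a harmonic tripod map.
\item[(c)] If the limit in (b) is $(b^-,b^+,0)$ with $b=c-\Rea z$ and $c\in\R$, then the third components eventually vanish on each compact set.
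\item[(d)] A tripod map that minimizes $\sum_i\int|\nabla d_i|^2$ among tripod maps with the same boundary trace is harmonic.
\end{enumerate}
\end{lemma}

These are planar cases of known results \cite{GS,CTV}. A direct proof is in \ref{app:tripod}.

\subsection{The boundary value problem}

Fix $\ell\in\R$ and put
\[
 a(z)=\ell-\Rea z,\qquad A=(\ell-x_E)^+ .
\]
Thus $|f_t|$ exceeds the tolerance $e^{-\ell t}$ exactly where $a>0$. Let $H$ be continuous on $\Chat$, harmonic in $D$, and equal to $a^+$ on $E$, with $H(\infty)=0$ if $\infty\in E$. Then $0\le H\le A$. To a tripod map we associate
\begin{equation}\label{eq:G}
 G=\tfrac12(a+d_1-d_2-d_3).
\end{equation}
The first condition in \eqref{eq:harmonic} says that $-G$, $G+d_2$, and $G+d_3$ are subharmonic.

\begin{proposition}[The extremal map]\label{prop:map}
There is a continuous triple $d$ on $\C$ that is a harmonic tripod map in $D'$ and satisfies
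\begin{equation}\label{eq:data}
 d=(a^-,0,a^+)\ \text{ on }E\cap\C,\qquad 0\le G\le G+d_3\le H\ \text{ on }\C .
\end{equation}
Its third phase is bounded, and $\Psi\not\equiv0$.
\end{proposition}

\begin{proof}
\emph{Exhaustion.} Choose a smooth $\theta:\C\to[-1,1]$ that equals $1$ near the compact set $E\cap\{a\ge0\}$ and $-1$ near infinity. Put $d^0=(a^-,\theta^-a^+,\theta^+a^+)$. Its associated function \eqref{eq:G} is $(1-|\theta|)a^+/2$, which has compact support in $D'$. Exhaust $D'$ by smooth bounded domains $D_m$ containing this support.

Let $d^m$ minimize the Dirichlet integral among tripod maps with $d^m-d^0\in H_0^1(D_m)$. A minimizer exists because the constraints are closed under $L^2$ convergence. It is harmonic by Lemma~\ref{lem:tripod}(d). The traces of $G^m$, $G^m+d_2^m$, and $G^m+d_3^m$ are $0$, $\theta^-a^+$, and $\theta^+a^+$. The weak maximum principle gives
\[
 0\le G^m\le G^m+d_3^m\le H_m,
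\]
where $H_m$ solves the Dirichlet problem in $D_m$ with data $\theta^+a^+$. These data are continuous on $\Chat$ and agree with $H$ on $E$, so $H_m\to H$ in $D'$. Moreover, $d_2^m-d_1^m=a-2G^m-d_3^m$, so the maps are uniformly bounded on bounded sets. Lemma~\ref{lem:tripod}(b) gives a harmonic limit $d$ in $D'$ that satisfies the inequalities in \eqref{eq:data}.

\emph{Boundary values.} Let $B$ be a disk centered at $0$, and let $\kappa\ge0$ be continuous, zero on $\frac12B$, and one on $\partial B$. With $C$ independent of $m$, the function $G^m+d_2^m$ is dominated in $D_m\cap B$ by the Dirichlet solution with data $\theta^-a^++C\kappa$. Hence $G+d_2$ is dominated by the corresponding solution in $D\cap B$. The data vanish on $E\cap\frac12B$, and $B$ is arbitrary. By regularity, $G$ and $d_2$ tend to zero at every finite point of $\partial D$. Then \eqref{eq:G} gives $d_3-d_1-a\to0$ there. The extension prescribed in \eqref{eq:data} is therefore continuous.

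\emph{The third phase.} On $\{d_3>0\}$ we have
\begin{equation}\label{eq:strip}
 0<a=2G+d_3\le2A .
\end{equation}
Suppose that this set contains points $z_n\to\infty$. Since $E$ lies in a sector, the maps $d(\cdot+i\Ima z_n)$ are harmonic on any given disk for large $n$. They are locally bounded, so a subsequence converges to a harmonic map on $\C$. For the limit, $G$ is bounded and superharmonic, and $d_3$ is bounded and subharmonic. Both are constant, and $d_3=0$ by \eqref{eq:strip}. The limit thus has the form in Lemma~\ref{lem:tripod}(c), which contradicts $d_3(z_n)>0$.

Finally, $d_2-d_1=a+O(1)$ is unbounded in $D'$. Hence $d$ is not constant there, and $\Psi\not\equiv0$.
\end{proof}

\subsection{The charge and its profile}

Fix this map, and write $G_\ell=G$ when the dependence on $\ell$ matters. Let $Z$ be the discrete set of zeros of $\Psi$ in $D'$. Define
\[
 \nu_\ell=-\frac1{2\pi}\Delta G\big|_{D'},
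\]
and let $\Gamma$ be the support of $\nu_\ell$ in $\Chat$.

\begin{proposition}[Structure of the charge]\label{prop:charge}
The measure $\nu_\ell$ equals $(2\pi)^{-1}|\Psi|^{1/2}|dz|$ on the analytic arcs in $D'\setminus Z$ that separate phases $2$ and $3$, and it has no other mass. The set $\Gamma$ is bounded and nowhere dense, and $d=0$ and $2G=a$ on $\Gamma$. The functions $d_2$ and $G+d_2$ are subharmonic on $\C$, and
\begin{equation}\label{eq:charge}
 2\pi\nu_\ell\le\Delta d_2,\qquad \tau(\ell):=|\nu_\ell|<\infty,\qquad G=G^{\nu_\ell}.
\end{equation}
Moreover, $\tau(\ell)=0$ if and only if $\ell\le x_E$.
\end{proposition}

\begin{proof}
In a natural square, $G$ is harmonic unless phases $2$ and $3$ both occur. If they do, then
\begin{equation}\label{eq:S}
 G+\tfrac12\Rea z=\tfrac12\ell-\tfrac12|d_2-d_3|,
\end{equation}
and Lemma~\ref{lem:tripod}(a) gives the density. There is no mass on $Z$, because $G$ is continuous. Thus $\Gamma$ lies in the closure of the third phase, and $d=0$ on $\Gamma$ by continuity. Any nonempty open subset of $\Gamma$ would meet $D'\setminus Z$, where $\Gamma$ is locally an arc. Hence $\Gamma$ is nowhere dense.

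The functions $d_2$ and $G+d_2$ are continuous, nonnegative, zero on $E\cap\C$, and subharmonic in $D'$. They are therefore subharmonic on $\C$. This gives $2\pi\nu_\ell\le\Delta d_2$, and the mass is finite because $\Gamma$ is bounded. The greatest harmonic minorant of $G$ vanishes by (P2), so $G=G^{\nu_\ell}$.

If $\ell\le x_E$, then $0\le G\le A=0$. Conversely, if $G=0$, phases $2$ and $3$ partition the connected half-plane $\{a>0\}$. The bounded third phase is then empty, so $a\le0$ on $E\cap\C$.
\end{proof}

Formula \eqref{eq:S} exhibits the equilibrium identity and the S-property in the field $\frac12\Rea z$. Since $2G=a$ on $\Gamma$, the support can meet $E$ only on the line $\Rea z=\ell$.

Define $u_i=\frac12(-\Rea z-\ell+d_j+d_k-d_i)$, that is,
\begin{equation}\label{eq:u}
 u_1=-\Rea z-G,\qquad u_2=-\ell+G+d_3,\qquad u_3=-\ell+G+d_2 .
\end{equation}
These functions satisfy \eqref{eq:balanced} on $\C$, with deficits $d_i$, and they are subharmonic in $D'$. In a natural square where $d_k\equiv0$,
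\begin{equation}\label{eq:flat}
 u_i\text{ and }u_j\text{ are harmonic},\qquad u_k=\max(u_i,u_j).
\end{equation}

\begin{proposition}[The extremal profile]\label{prop:profile}
Let $q(z)=\int\log|z-\zeta|\,d\nu_\ell(\zeta)$ and
\[
 p=q-\ell+2G+d_3,\qquad w=q-\ell+2G+d_2 .
\]
Then $(q,p,w)$ is a profile of degree $\tau(\ell)$, and it satisfies the inequalities assumed in Lemma~\ref{lem:strip}.
\end{proposition}

\begin{proof}
The function $\widehat q=q+G$ is harmonic in $D'$. It satisfies the submean inequality at points of $E$, where $G$ takes its minimum value $0$. So it is subharmonic on $\C$. We have $(q-\Rea z,p,w)=(\widehat q+u_1,\widehat q+u_2,\widehat q+u_3)$, which gives \eqref{eq:balanced}. Proposition~\ref{prop:charge} shows that $w$ is subharmonic.

The function $p$ is upper semicontinuous and is subharmonic in $D'$. At a point of $E$ with $a\le0$, the nonnegative function $G+d_3$ vanishes, so $p$ satisfies the submean inequality. Near a point of $E$ with $a>0$ we have $d_3>0$, hence $p=q-\Rea z$. Thus $p$ is subharmonic on $\C$.

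Finally, $p-q\le-\ell+2H$ gives the growth bound and the condition at infinity. The function $w-q$ extends continuously to $\C$ and equals $-\ell$ on $E\cap\C$.
\end{proof}

\section{Pole rigidity: from comparison to equality of measures}\label{sec:rigidity}

We compare an arbitrary sequence of accuracy $\ell$ with the triple \eqref{eq:u}. This gives a pointwise inequality between Green potentials, and hence the degree bound. We then analyze the case of equal masses.

\subsection{The comparison principle}

\begin{proposition}[Domination of the extremal potential]\label{prop:comparison}
If $r_t$ has accuracy $\ell$ and $\mu_t$ converges weakly to a finite measure $\mu$, then $G^\mu\ge G_\ell$.
\end{proposition}

\begin{proof}
Consider
\[
 v_{1,t}=-\Rea z-G^{\mu_t},\quad
 v_{2,t}=\tfrac1t\log|r_t|-G^{\mu_t},\quad
 v_{3,t}=\tfrac1t\log|f_t-r_t|-G^{\mu_t}.
\]
The Green potential cancels the poles. All three functions are therefore subharmonic in $D'$, and $v_{2,t}$ is subharmonic in $D$; here the constant $-\infty$ is allowed. They satisfy \eqref{eq:balanced} up to $t^{-1}\log2$.

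On $E$ we have $|r_t|\le|f_t|+e^{-\ell t+o(t)}$, so the maximum principle gives $v_{2,t}\le-\ell+H+o(1)$. Hence $v_{3,t}$ is uniformly bounded above on bounded sets. For a large disk $B$, the two-constants theorem gives $v_{3,t}\le-\ell+o(1)+C_B\omega_B$, where $\omega_B$ is the harmonic measure of $\partial B$ in $D\cap B$. By regularity, $\omega_B\to0$ at points of $\partial D$ inside $B$.

By (P1), a subsequence converges to a balanced triple with
\[
 v_1=-\Rea z-G^\mu,\qquad v_2\le-\ell+H,\qquad v_3\le-\ell+C_B\omega_B\ \text{ in }D\cap B .
\]
Put $X=\max_i(v_i-u_i)$. In a natural square, \eqref{eq:flat} gives
\[
 v_k-u_k\le\max(v_i,v_j)-\max(u_i,u_j)\le\max(v_i-u_i,\,v_j-u_j).
\]
So $X$ is there the maximum of two subharmonic functions. Thus $X$ is subharmonic in $D'\setminus Z$.

By \eqref{eq:data} and \eqref{eq:u}, $\limsup X\le0$ at every finite point of $\partial D$. Also $v_1-u_1\le A$ and $v_2-u_2\le A$, and therefore
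\[
 v_3\le\max(u_1,u_2)+A=u_3+d_3+A\le u_3+2A .
\]
Hence $X$ is bounded above. Since $Z\cup\{\infty\}$ is polar, (P2) gives $X\le0$. In particular $v_1\le u_1$, that is, $G^\mu\ge G_\ell$, off $Z$. The inequality extends to all of $D$ by superharmonicity.
\end{proof}

\subsection{The case of equality}

Domination and equality of mass determine a measure only up to balayage out of the regions that $\Gamma$ cuts off from $E$. The phases show that this ambiguity does not occur.

\begin{proposition}[Uniqueness at minimal mass]\label{prop:equality}
If $\mu$ is a positive measure on $\Chat$ with $|\mu|=\tau(\ell)$ and $G^\mu\ge G_\ell$, then $\mu=\nu_\ell$.
\end{proposition}

\begin{proof}
Write $\nu=\nu_\ell$ and $\tau=\tau(\ell)$. We may assume that $\tau>0$.

\emph{Equal balayages.} By (P4) with $h=1$, the measure $\mu$ is carried by $D$. Applying (P4) to $h$ and $1-h$, for harmonic $0\le h\le1$, gives $\widehat\mu=\widehat\nu$. The potential $V^\nu$ is continuous by \eqref{eq:charge} and (P3). Hence (P5) yields
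\[
 S:=G^\mu-G^\nu=V^\mu-V^\nu+\text{const}\quad\text{on }\Chat .
\]
Thus $S$ is nonnegative, lower semicontinuous, zero on $E$, and superharmonic off $\Gamma$. It suffices to prove that $S=0$ off $\Gamma$. Indeed, $\Gamma$ is nowhere dense, so lower semicontinuity then gives $S\equiv0$ and $\mu=\nu$.

Suppose instead that $S$ does not vanish identically on a component $O$ of $\Chat\setminus\Gamma$. By the minimum principle $S>0$ on $O$, so $O\cap E=\varnothing$.

\emph{The phases in $O$.} Each $d_i$ is subharmonic in $O\cap\C$ and zero on $\partial O$. If $O$ were bounded, $d$ would vanish in $O$, contrary to $\Psi\not\equiv0$. Therefore $\infty\in O$, and $E$ is bounded. Since $d_3$ has bounded support, the maximum principle gives $d_3=0$ in $O$.

From $G\ge0$ we get $d_1\ge a^-$. The half-plane $\{a<0\}$ thus misses $\Gamma$ and lies in $O$. Consequently $a\ge0$ and $d_1=0$ on $E$, and $d_1$ is subharmonic on $\C$. It vanishes on $\Gamma$, hence on every bounded component of $\C\setminus\Gamma$. So phase $1$ lies in $O$, while phase $3$ does not meet $O$.

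\emph{A flux identity.} A natural square containing both phases $1$ and $3$ would miss $\Gamma$ and join them, which is impossible. Hence $d_1\equiv0$ or $d_3\equiv0$ in each natural square. By \eqref{eq:flat}, $u_2$ is harmonic in $D'\setminus Z$, and by continuity in $D'$. The function
\[
 y=a-(G+d_3)=G+d_2-d_1
\]
is therefore harmonic off $E$. As $y-a$ is bounded, its flux through large circles is zero, so $\Delta y(E)=0$. By (P5), $\Delta G(E)=2\pi\tau$. It follows that
\begin{equation}\label{eq:flux}
 \Delta d_1(E)=2\pi\tau+\Delta d_2(E)>0 .
\end{equation}

\emph{Excess mass.} Take an open disk $B\supset E\cup\Gamma$ and $c>0$ with $S\ge c\,d_1$ on $\partial B$. The minimum principle in $O\cap B$ gives $S\ge c\,d_1$ there. This inequality also holds in the rest of $B$, where $d_1=0$. Let $\chi\in C_c^\infty(B)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $E$. Then $S\ge c\chi d_1$ everywhere.

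Let $\sigma=-(2\pi)^{-1}\Delta(\chi d_1)|_D$. Its variation is dominated by $\Delta d_1$ plus a bounded density. By (P3) and regularity, $G^{\sigma^\pm}$ are continuous and vanish on $\partial D$, so $\chi d_1=G^{\sigma^+}-G^{\sigma^-}$. The total mass of $\Delta(\chi d_1)$ is zero, and hence $\sigma(D)>0$ by \eqref{eq:flux}. But $G^{\nu+c\sigma^+}\le G^{\mu+c\sigma^-}$, so (P4) gives $\tau+c\sigma(D)\le\tau$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:charge} gives the structure of $\nu_\ell$. If $\tau(\ell)=0$, then $\ell\le x_E$, and $r_t=0$ proves (i). Otherwise realize the profile of Proposition~\ref{prop:profile} by Theorem~\ref{thm:profiles}, and apply Lemma~\ref{lem:strip}.

For (ii), we may assume that the lower limit is finite. Pass to a subsequence attaining it along which $\mu_t\weakto\mu$. Proposition~\ref{prop:comparison} and (P4) give $|\mu|\ge\mu(D)\ge\tau(\ell)$.

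In (iii), every weak cluster point $\mu$ has mass $\tau(\ell)$ and satisfies $G^\mu\ge G_\ell$. It equals $\nu_\ell$ by Proposition~\ref{prop:equality}.
\end{proof}

Statements (i)--(iii) characterize $\nu_\ell$. The measure is therefore independent of the choices made in Proposition~\ref{prop:map}.

\section{Consequences for rates and pole laws}\label{sec:consequences}

We first invert the function $\tau$ to obtain the root limit at a given degree. We then reverse the rigidity question and ask what accuracy a given pole law allows.

\subsection{The root limit and the threshold for convex sets}

\begin{proposition}[The degree function]\label{prop:tau}
The function $\tau$ is nondecreasing and left-continuous. It is strictly increasing on $[x_E,\infty)$ and tends to infinity. If $E\cap\C$ is convex, with left edge of length $\lambda$, then $\tau$ is continuous on $(x_E,\infty)$ and
\begin{equation}\label{eq:jump}
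 \lim_{\ell\downarrow x_E}\tau(\ell)=\frac{\lambda}{2\pi}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Monotonicity.} Theorem~\ref{thm:main}(i),(ii) give monotonicity. If $\ell_n\uparrow\ell$, a diagonal choice from (i) has accuracy $\ell$, so (ii) gives left-continuity. Suppose that $x_E<\ell<\ell'$ and $\tau(\ell)=\tau(\ell')$. By (iii), $\nu_\ell=\nu_{\ell'}\ne0$. On their support, $2G$ would equal both $\ell-\Rea z$ and $\ell'-\Rea z$, which is impossible.

\emph{Growth.} For $\ell\ge x_E$ the functions \eqref{eq:u} satisfy $u_2\le-x_E$ and $u_3\le\max(-\Rea z,-x_E)$. Also $u_3$ is subharmonic on $\C$ and equals $-\ell$ on the nonpolar set $E\cap\C$. By (P1), $u_3\to-\infty$ locally uniformly as $\ell\to\infty$. For fixed $R$ and large $\ell$, the inequality $u_1\le\max(u_2,u_3)$ then gives $G_\ell\ge(x_E-\Rea z)^+$ on $|z|=R$. The mean of $g(\cdot,\zeta)$ on this circle is at most $\log R+C$, uniformly in $\zeta$ and large $R$. Hence $\sup\tau\ge(R/\pi-|x_E|)/(\log R+C)$, and we let $R\to\infty$.

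\emph{Continuity for convex sets.} After a translation, $0\in E$ and $x_E=0$, so $sE\subset E$ for $0<s<1$. Then $r_t(sz)$ approximates $f_{st}$ on $E$ at least as well as $r_t$ approximates $f_t$. This gives $\tau(\ell/s)\le\tau(\ell)/s$, and hence right-continuity for $\ell>0$.

\emph{The jump.} The lower bound is the oscillation count of \cite[Theorem~S1.1]{XZ}. If $\|f_t-r\|_E<e^{-tx_E}$, then $\Rea r$ changes sign at least $t\lambda/\pi-2$ times along the left edge. On a vertical line, the numerator of $\Rea r$ is a real polynomial of degree at most $2\ord r$. Thus $\tau(\ell)\ge\lambda/(2\pi)$ for $\ell>x_E$.

For the upper bound let $\ell\downarrow x_E$. Then $A\to0$, so $d\to(b^-,b^+,0)$ uniformly, where $b=x_E-\Rea z$. Suppose that the third phases contained points at distance at least $\delta>0$ from $E$. Translate these points to $0$. By \eqref{eq:strip}, Lemma~\ref{lem:tripod}(c) applies on the disk of radius $\delta$ and gives a contradiction. Together with \eqref{eq:strip}, this shows that $\Gamma$ eventually lies in any given compact neighborhood of the left edge. Now $2\pi\nu_\ell\le\Delta d_2$, and $\Delta d_2$ converges vaguely to length measure on the line $\Rea z=x_E$. Hence $\limsup\tau(\ell)\le\lambda/(2\pi)$.
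\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:root}]
Proposition~\ref{prop:tau} shows that $\ell_E$ exists. Theorem~\ref{thm:main}(i) gives accuracy $\ell_E$ with order at most $n$, and (ii) excludes greater accuracy along any subsequence. This proves the root limit.

If $\tau(\ell_E)=1$, parts (ii) and (iii) give the pole law. If $\tau(\ell_E)<1$, add to the approximants in (i) a term $c_n(z-\zeta)^{-k_n}$, where $k_n=\lfloor(1-\tau(\ell_E))n\rfloor$, the point $\zeta\in D'$ is not a pole of any of them, and $c_n\ne0$ is sufficiently small. The result is root-optimal, and its pole law depends on $\zeta$.

Let $E\cap\C$ be convex. If $\lambda<2\pi$, then \eqref{eq:jump} gives $\ell_E>x_E$, and continuity gives $\tau(\ell_E)=1$. If $\lambda\ge2\pi$, strict monotonicity gives $\tau>1$ on $(x_E,\infty)$. Then $\ell_E=x_E$ and $\tau(\ell_E)=0$.
\end{proof}

For an imaginary interval, \eqref{eq:jump} agrees with the frequency threshold for unitary approximation in \cite{JS}.

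\subsection{The best accuracy for a prescribed pole law}

Let $\mu\ne0$ be a finite positive measure with compact support in $\C\setminus E$, and put $q_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. Let $\mathcal I(\mu)$ be the supremum of the accuracies of sequences with $\mu_t\weakto\mu$. Define
\[
 \mathcal W(\mu)=\inf_\gamma\ \sup_{z\in\gamma}\,\{G^\mu(z)+\Rea z\},
\]
where $\gamma$ ranges over paths in $\C$ that start on $E$ and along which $\Rea z\to-\infty$. This is the mountain-pass form of the classical Hermite--Walsh contour exponent for preassigned poles \cite{Walsh}.

\begin{theorem}[Prescribed poles and the factor of two]\label{thm:prescribed}
Let $E$ be admissible and let $\mu$ be as above.
\begin{enumerate}
\item[(a)] A sequence with $\mu_t\weakto\mu$ and accuracy $\ell$ exists if and only if there is a profile $(q_\mu,p,w)$ of degree $|\mu|$ with $w\le q_\mu-\ell$ on $E\cap\C$.
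\item[(b)] If $G^\mu$ is continuous with values in $[0,\infty]$, then $\mathcal W(\mu)\le\mathcal I(\mu)\le\mathcal W(2\mu)$.
\item[(c)] If $\mu$ is the sum of finitely many atoms and a bounded area density, then $\mathcal I(\mu)=\mathcal W(\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given the profile, the function $w-q_\mu$ is upper semicontinuous near $E\cap\C$. This gives the first hypothesis of Lemma~\ref{lem:strip}. If $\infty\in E$, then $p-q_\mu$ extends subharmonically to $\infty$, and by \eqref{eq:balanced} it is at most $-\ell$ on $E$ near $\infty$. A regular set is not thin at any of its points, so the second hypothesis follows.

Realize the profile with degree at most $|\mu|t$. The normalized zero measures of $Q_t$ tend to $\mu$ on $\Chat$, and $P_t/Q_t$ has $o(t)$ poles at infinity. Apply Lemma~\ref{lem:strip}. Let $\widetilde Q_t$ be the factor of $Q_t$ whose zeros lie in a fixed compact neighborhood of $\supp\mu$ disjoint from $E$. Adding $c_t/\widetilde Q_t$, with $c_t$ generic and sufficiently small, restores any of these poles that were canceled or deleted. The resulting sequence has the required properties.

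Conversely, write $r_t=P_t/Q_t$ in lowest terms, normalized so that $t^{-1}\log|Q_t|\to q_\mu$ in $L^1_\loc$. Then $|P_t|\le e^{Ct}$ on a compact nonpolar part of $E\cap\C$. The Bernstein--Walsh inequality and (P1) give subsequential limits $p,w$ satisfying \eqref{eq:profile}, possibly identically $-\infty$. By (P1), $w\le q_\mu-\ell$ on $E\cap\C$ outside a polar set, hence on all of it by nonthinness. Replacing $p$ and $w$ by their maxima with $q_\mu-\ell$ gives the profile.

(b) Put $\ell=\mathcal W(\mu)$ and $\Omega=\{G^\mu<a\}$. This open set contains a left half-plane. By the definition of $\mathcal W$, the component $\Omega_0$ containing that half-plane misses $E$. Let $\widehat q=q_\mu+G^\mu$, extended harmonically across $\supp\mu$; it is continuous and subharmonic on $\C$. Note that $\Omega=\{q_\mu-\Rea z>\widehat q-\ell\}$. Define
\[
 w=q_\mu-\Rea z\ \text{ on }\Omega_0,\qquad p=q_\mu-\Rea z\ \text{ on }\Omega\setminus\Omega_0,
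\]
and let each equal $\widehat q-\ell$ elsewhere. Both are subharmonic by the gluing lemma, and the triple $(q_\mu-\Rea z,p,w)$ is balanced. Since $\Rea z$ is bounded below outside $\Omega_0$, the growth bound for $p$ holds. Also $w=q_\mu-\ell$ on $E\cap\C$. Part (a) gives $\mathcal I(\mu)\ge\mathcal W(\mu)$.

Now suppose that accuracy $\ell$ is attained, and take the extremal map for this $\ell$. Every path $\gamma$ starts where $d_2=0$ and ends in phase $2$. It therefore meets the boundary of that phase, where $d=0$ and $2G_\ell=a$. At such a point Proposition~\ref{prop:comparison} gives $2G^\mu+\Rea z\ge\ell$. Hence $\mathcal W(2\mu)\ge\ell$.

(c) Take a profile as in (a), and put $U=\min(p,w)$. By Lemma~\ref{lem:triple}, $q_\mu+U$ is subharmonic. Away from the atoms, $\Delta U$ is thus a measure with nonnegative singular part. We use the following theorem \cite[Theorem~1.1]{APR}: if $v\in L^1_\loc$ and $\Delta v$ is a locally finite measure, then the absolutely continuous part of $\Delta v$ vanishes almost everywhere on $\{v=0\}$. Applied to $U-p$ and $U-w$, it shows that the absolutely continuous part of $\Delta U$ is nonnegative too. Off the atoms, $U$ is a subharmonic function minus a continuous one, and $\Delta U\ge0$, so $U$ is subharmonic there.

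The function $U-\widehat q$ is bounded above, because $p-\widehat q$ is. It is upper semicontinuous and at most $-\ell$ on $E\cap\C$. By (P2), $U\le\widehat q-\ell$ off the atoms. On $\Omega=\{G^\mu<a\}$ we therefore have $U<q_\mu-\Rea z$. Thus $\Omega$ is covered by the open sets $\{p<q_\mu-\Rea z\}$ and $\{w<q_\mu-\Rea z\}$, which are disjoint by \eqref{eq:balanced}. The first contains a left half-plane, and the second contains $E\cap\Omega$. No path $\gamma$ can stay in $\Omega$, so $\mathcal W(\mu)\ge\ell$. Together with (b), this proves (c).
\end{proof}

Part (c) applies in particular to the law of a single repeated pole, studied in \cite{Andersson,XZrepeated}. Splitting that pole into a shrinking cluster, or adding $o(t)$ free poles, cannot improve on the contour exponent.

\begin{remark}[The optimal law gains the full factor]
Suppose that $\ell>x_E$ and $\Gamma\cap E=\varnothing$, as for a sector. Then
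\[
 \mathcal W(\nu_\ell)<\mathcal I(\nu_\ell)=\mathcal W(2\nu_\ell)=\ell .
\]
Indeed, every component of phase $3$ meets $E$, by the maximum principle. On every component of phase $2$, the function $d_2\le a$ is unbounded by Liouville's theorem, so that component contains a left half-plane. Hence there is a path $\gamma$ that passes from phase $3$ to phase $2$ through one point of $\Gamma$. Along it, $2G\le a$ and $G<a$. This gives $\mathcal W(2\nu_\ell)\le\ell$ and $\mathcal W(\nu_\ell)<\ell$, while Theorem~\ref{thm:main} gives $\mathcal I(\nu_\ell)\ge\ell$. Part (b) completes the chain.

Mollifying $\nu_\ell$ changes its Green potential uniformly little. By (c), the best accuracy of the mollified laws tends to $\mathcal W(\nu_\ell)$. Thus an arbitrarily slight smoothing of the optimal law loses a fixed part of the exponent.
\end{remark}

\section{Conclusions}

At the exponential scale, the possible behaviors of rational approximants to $e^{-tz}$ are exactly the profiles \eqref{eq:profile}. On an admissible set, the optimal profile comes from a harmonic map into a tripod. One interface of that map gives the minimal degree and the only pole law compatible with it. For a prescribed law supported away from the set, the same description gives the best accuracy.

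These results concern root asymptotics and weak limits. They do not give error prefactors or the positions of individual poles, and we do not obtain closed formulas for $\nu_\ell$. Lemma~\ref{lem:dbar} uses nothing about the exponential, which suggests seeking similar descriptions for other targets and for Hermite--Pad\'e forms.

\appendix
\section{Auxiliary potential-theoretic proofs}

\subsection{Triple points carry no mass}\label{app:triple}

\begin{proof}[Proof of Lemma~\ref{lem:triple}]
Let $m$ be the sum of the variations of the measures $\Delta d_i$, and write $\Delta d_i=\theta_im$. For the first assertion it suffices to show that $\min_i\theta_i\le0$ holds $m$-almost everywhere. Suppose not. By differentiation of measures, there is a common $m$-Lebesgue point $x$ of the $\theta_i$ such that all $\theta_i(x)>0$ and $m(B_r)\ge cr^2$ for small $r$. Here $c>0$ and $B_r$ is the disk of radius $r$ about $x$. All $d_i(x)$ vanish, since otherwise two deficits would vanish near $x$.

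Put $N(r)=(2\pi)^{-1}\int_0^rm(B_s)\,ds/s$, which is finite because the $u_i$ are finite at $x$. By Jensen's formula, the mean of $d_i$ on $\partial B_r$ is $(\theta_i(x)+o(1))N(r)$. Since $N(r)\ge c'r^2$, there are $r_n\downarrow0$ with $N(4r_n)\le32N(r_n)$. In particular $m(B_{2r_n})=O(N(r_n))$. The nonnegative functions
\[
 \phi_{i,n}(\zeta)=\frac{d_i(x+r_n\zeta)}{\theta_i(x)N(r_n)},\qquad|\zeta|<2,
\]
are thus bounded in $L^1$, and their Laplacians have bounded variation. A subsequence converges in $L^1_\loc$ and almost everywhere to functions $\phi_i\ge0$ with $\phi_i\phi_j=0$. None is zero, since its mean on $1<|\zeta|<3/2$ is at least one.

Because $x$ is a Lebesgue point, the variation of $\Delta(\phi_{1,n}-\phi_{2,n})$ tends to zero. So $\phi_1-\phi_2$ is harmonic. It vanishes on $\{\phi_3>0\}$, a set of positive area, and hence vanishes identically. Then $\phi_1^2=\phi_1\phi_2=0$, a contradiction.

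On subsets of $Y_k$ we have $\Delta d_k\le0$, while $\Delta d_i,\Delta d_j\le\Delta M$. Therefore $2M-\sum_id_i=u_1+\min(u_2,u_3)$ is subharmonic. For a general balanced triple, apply this to the continuous triples $u^\delta$ from the first step of the proof of Proposition~\ref{prop:split}, and take the decreasing limit.
\end{proof}

\subsection{Local structure of tripod maps}\label{app:tripod}

\begin{proof}[Proof of Lemma~\ref{lem:tripod}]
First assume only that each $d_i$ is subharmonic and $\Psi$ is holomorphic. At almost every point at most one $\nabla d_i$ is nonzero, so
\begin{equation}\label{eq:hopf}
 |\Psi|=\sum_i|\nabla d_i|^2 .
\end{equation}
Hence $d$ is locally Lipschitz, and it is constant if $\Psi\equiv0$. In the coordinate $x+iy$ of a natural square, $(2\partial d_i)^2\in\{0,1\}$ almost everywhere. Each $d_i$ is therefore a function of $x$ alone, and it is convex. A nonnegative convex function on an interval, if not identically zero, is positive throughout a one-sided neighborhood of an endpoint. The phases are disjoint, so at most two occur in the square.

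(a) If $d_k\equiv0$, then \eqref{eq:harmonic} makes both $d_i-d_j$ and $d_j-d_i$ subharmonic. The length of the gradient follows from \eqref{eq:hopf}.

(b) Caccioppoli's inequality for the nonnegative subharmonic functions $d_i$ bounds $\Psi$ in $L^1_\loc$, hence locally uniformly. By \eqref{eq:hopf} the maps are locally uniformly Lipschitz, so a subsequence converges locally uniformly. The gradients are locally bounded and converge in $L^1_\loc$ by (P1), hence in $L^2_\loc$. Both conditions in \eqref{eq:harmonic} pass to the limit, and the functions $\Psi$ converge locally uniformly.

(c) Near a point with $b\ne0$, the first or the second component is eventually positive. Near a point with $b=0$, we have $\Psi\to1$, so natural coordinates can be chosen to converge to the identity. A fixed neighborhood of the point thus eventually lies in a natural square containing phases $1$ and $2$. By (a), the third component vanishes there. Compactness completes the argument.

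(d) For a test function $\varphi\ge0$ and $s>0$, replacing $d_i$ by $(d_i-s\varphi)^+$ gives a competitor. Hence $\int|\nabla d_i|^2\le\int|\nabla(d_i-s\varphi)|^2$, and letting $s\downarrow0$ shows that $d_i$ is subharmonic. Composing $d$ with $z\mapsto z+s\xi(z)$, for a complex test function $\xi$, and differentiating the energy at $s=0$ gives $\Rea\int\Psi\,\db\xi=0$. By Weyl's lemma, $\Psi$ is holomorphic.

The first paragraph now applies, and we may assume that $\Psi\not\equiv0$. In a natural square some $d_k$ vanishes. On a smaller disk, replace $d_i$ and $d_j$ by the positive and negative parts of the harmonic extension of $d_i-d_j$. Minimality shows that $d_i-d_j$ was already harmonic. The three functions in \eqref{eq:harmonic} are then $\pm(d_i-d_j)$ and $|d_i-d_j|$, all subharmonic. They are continuous, so subharmonicity extends across the isolated zeros of $\Psi$.
\end{proof}

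\end{document}
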